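\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Test}{\operatorname{Test}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}

\title{Minimax-Optimal Learning for Max--Min Fair Multi-Agent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents that share $N$ arms, interact only through collisions, and seek to maximize their smallest mean reward. Leshem proved a regret bound of $O(N^3f(\log T)\log T)$ for this problem, where $f$ diverges slowly and the constant depends on the max--min gap $\Delta$. Wang, Zhang and Li proved a bound of $O(N^2\log T/\Delta)$. We determine the minimax regret. For every $T\ge N\log^3N$ it equals, up to universal constants,
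\[
\bigl(NT^2(1+\log(N^4/T))\bigr)^{1/3}\quad\text{if }T\le N^4,
\qquad N\sqrt T\quad\text{if }T\ge N^4.
\]
The lower bound holds even for a central planner. The upper bound includes all coordination costs, transmits no reward samples or estimates, and can be attained without knowing the horizon or the reward support. When the horizon and the reward scale are known, one algorithm is both minimax optimal and logarithmic on every instance, also for sub-Gaussian rewards. We further show that any algorithm with a uniform $O(N^2\log T/\Delta)$ guarantee misses the minimax rate by a factor polynomial in $N$ at some horizons.
\end{abstract}

\section{Introduction}

Users of a shared wireless band or a pool of servers value the resources differently, and they discover these values only by use. When no planner is available, they must learn an allocation from their own rewards and from the collisions that occur when two of them choose the same resource. Max--min fairness asks for the allocation that is best for the worst-off user. The cost of learning it should be understood jointly in the number of users and the time available, since in a large system the horizon need not exceed a small power of the number of users.

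Leshem~\cite{leshem} gave a collision-only algorithm for $N$ agents and $N$ arms in which reward samples and estimates stay local. For rewards in an unknown interval $[0,B]$, the main theorem of that paper bounds the regret by
\[
C_0+O_B\bigl(N^3f(\log T)\log T\bigr),
\]
where $f$ is a slowly diverging function. For both schedules $f$ worked out there, the constant $C_0$ grows at least exponentially in the inverse gap $1/\Delta$. The theorem therefore gives no guarantee that is uniform over instances.

We replace it by a uniform bound and show that this bound is optimal. Write $\lambda(x)=1+\log x$ and define
\begin{equation}\label{eq:phi}
\Phi(T)=
\begin{cases}
\min\bigl\{T,\ (NT^2\lambda(N^4/T))^{1/3}\bigr\},&T\le N^4,\\[2pt]
N\sqrt T,&T\ge N^4.
\end{cases}
\end{equation}
The minimax regret is $\Theta(\Phi(T))$ for all $T\ge N\log^3N$.

The two regimes come from two ways of exploring. The agents can stay within nearly optimal allocations, but may then be able to examine only one uncertain agent--arm pair per slot. Alternatively, they can give up a slot entirely and examine $N$ pairs at once. In the worst case the second option pays off until $T$ is of order $N^4$.

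\subsection{Prior work on fair bandit learning}

Bistritz, Baharav, Leshem and Bambos~\cite{fair,oneforall} introduced the problem and obtained nearly logarithmic regret with a matching process on an exponentially large state space. Leshem~\cite{leshem} replaced this process by bisection over thresholds, with an auction that tests each threshold in $O(N^3)$ slots. We keep the threshold bisection and the overall phase structure of that work.

Exactly logarithmic regret is known for rewards in $[0,1]$. The leader-based algorithm of Shi, Xiong, Shen and Yang~\cite{beacon} applies to the max--min objective and has regret $\widetilde O((N^2/\Delta+N^3)\log T)$. The closest result is that of Wang, Zhang and Li~\cite{wzl}. For $M$ arms they prove an upper bound of $O((N^2+M)\log T/\Delta)$ and a lower bound of the same order, where their gap is measured between the max--min value and the suboptimal arms. For $M=N$, balancing such a bound against $T\Delta$ gives $N\sqrt{T\log T}$. The rate~\eqref{eq:phi} is smaller by a factor $\sqrt{\log T}$ for $T\ge N^4$, and by a power of $N$ at horizons such as $T=N^3$. We know of no earlier characterization of the minimax regret.

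Du, Kuroki and Chen~\cite{du} study pure exploration with a bottleneck objective. There, pairs are sampled individually, so the tradeoff above does not arise. A transition from $T^{2/3}$ to $\sqrt T$ caused by informative but costly actions is known in other models, such as sparse linear bandits~\cite{hao}.

Several of our tools are borrowed. These are ranking by musical chairs~\cite{chairs}, signalling by collisions~\cite{sic}, exploring surviving pairs through matchings that contain them~\cite{metc,wzl}, and confidence levels that relax as the accuracy approaches its final value~\cite{moss,auer}. For short horizons we use the matching protocol of Blikstad et al.~\cite{blikstad}. Further tools are credited where they appear.

\subsection{Contributions and limitations}

Our main result consists of the upper bound $O(\Phi(T))$ in Theorem~\ref{thm:main} and the matching lower bound in Theorem~\ref{thm:lower}. Theorem~\ref{thm:unknown} attains the rate when, as in~\cite{leshem}, neither the horizon nor the support is known.

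The main new ingredient is a feasibility test for noisy threshold graphs. A union bound over the $N$ edges of an optimal allocation would multiply the number of samples by $\log N$. Our test instead plays the allocation with the most unexplored edges. If it has $k$ of them, it is played for a time proportional to $\lambda(k)$. The greedy rule ensures that the optimal allocation has at most $k$ unexplored edges at that moment, and this makes the error probabilities summable.

Theorem~\ref{thm:main} also gives a logarithmic gap-dependent bound, with an additive term of order $N^3$. Proposition~\ref{prop:tradeoff} shows that every minimax-optimal algorithm needs such a term. In particular, no sharper analysis can make an algorithm with the uniform guarantee $O(N^2\log T/\Delta)$ minimax optimal.

The results have the following limitations.
\begin{itemize}
\item Like the main theorem of~\cite{leshem}, they concern equal numbers of agents and arms.
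\item For $T\le N\log N$ the trivial bound $T$ is optimal. For $N\log N<T<N\log^3N$, a factor $O(\log^{2/3}N)$ separates it from our lower bound.
\item The logarithmic bound needs a known reward scale. With an unknown range, logarithmic and $\sqrt T$ guarantees are incompatible already for one agent~\cite{range}.
\item The basic protocol announces the outcomes of comparisons between local estimates and public thresholds. This discloses more than the feasibility verdicts of~\cite{leshem}. Proposition~\ref{prop:private} hides these comparisons from every coalition at an additive cost of $N^{O(1)}\log T$. That version is minimax optimal once $T$ exceeds a fixed power of $N$.
\end{itemize}

\section{The max--min fair bandit problem}

We use the model of~\cite{leshem}, in its version with a collision indicator. There are $N\ge2$ agents and $N$ arms, and time is divided into common slots. The agents know $N$, share a numbering of the arms, and have private randomness. In each slot an agent accesses one arm or stays silent. If agent $n$ is alone on arm $m$, it receives an independent sample from a fixed distribution with mean $R_{n,m}$. Colliding and silent agents receive zero. An agent that accesses an arm observes only its reward and whether it collided. Local computation is free.

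An \emph{edge} is a pair $e=(n,m)$, and an \emph{allocation} is a perfect matching between agents and arms. Let
\[
\rho(\pi)=\min_{e\in\pi}R_e,\qquad \rho^*=\max_\pi\rho(\pi),\qquad
\Delta=\min\{\rho^*-\rho(\pi):\rho(\pi)<\rho^*\}.
\]
Statements involving $\Delta$ assume that some allocation is suboptimal. Put $\rho_t=\rho(\pi)$ if the actions in slot $t$ form an allocation $\pi$, and $\rho_t=0$ otherwise. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T(\rho^*-\rho_t).
\]

An instance is \emph{normalized} if all means lie in $[0,1]$ and each reward $r_e$ satisfies $\E\exp(x(r_e-R_e))\le\exp(x^2/2)$ for all real $x$. This includes all instances with rewards in $[0,1]$. On a normalized instance, the regret of a slot lies in $[0,1]$.

Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write
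\[
\eps_*=\Phi(T)/T.
\]
From~\eqref{eq:phi}, the ratio $\Phi(T)/T$ is nonincreasing and $\Phi(T)/T^{1/3}$ is nondecreasing. Also $\Phi(N^4)=N^3$.

\section{Learning a max--min optimal allocation}\label{sec:alg}

The algorithm is given $T$ and begins by ordering the agents. For $T\ge N^3$ it then runs in epochs, each with an exploration phase and a matching phase, and ends with exploitation. For $T<N^3$ it uses the single epoch of Section~\ref{sec:short}.

\subsection{Agent ordering and announcements}

In an \emph{announcement}, each agent may hold a message of $O(\log N)$ bits. At the end, all agents know the same one of these messages, or all know that there was none. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Coordination]\label{lem:coord}
The agents can acquire distinct ranks $1,\dots,N$, and finish doing so in a common slot, in expected time $O(N\log N)$. Afterwards an announcement takes $O(\log N)$ slots.
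\end{lemma}

We identify agents with their ranks. Rewards received during coordination are discarded. The \emph{cyclic shifts} are the $N$ allocations $n\mapsto n+i\pmod N$. Together they contain every edge once.

\subsection{Exploration phase}\label{sec:test}

Assume $T\ge N^3$ and set
\[
K=\lceil N^4/T\rceil,\qquad Q=\lceil N^2/K\rceil.
\]
All sampling is done by a procedure $\Test(G,\theta,\eps,\delta)$. Its public inputs are a set of edges $G$, a threshold $\theta$, an accuracy $\eps\in(0,1]$, and an error level $\delta\in(0,1/4]$. It maintains a public graph $H$. Initially $H=G$, no edge is marked, and no samples are stored.

A \emph{block of index $k$} on an allocation $\pi$ plays $\pi$ for
\[
s(k)=\lceil4\eps^{-2}\log(2k/\delta)\rceil
\]
slots and marks its edges. Then, for each edge in $\pi\cap H$, its agent compares the mean of all samples of that edge in this test with $\theta$. The edges whose mean is below $\theta$ are deleted from $H$. They are announced one at a time, until an announcement is empty.

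The test has three steps. All choices among allocations follow a fixed polynomial-time rule, so the agents make the same choices.
\begin{enumerate}
\item \emph{Cover.} While $H$ contains an allocation with at least $K$ unmarked edges, choose one with the largest number $k$ of unmarked edges and run a block of index $k$ on it.
\item \emph{Sweep.} If $K>1$, run a block of index $K$ on each cyclic shift, whether or not the shift lies in $H$. If $K=1$, delete all unmarked edges from $H$ instead.
\item \emph{Search.} Agent $1$ announces an independent uniform $q\in\{0,\dots,Q-1\}$. Repeat the following $q$ times: if $H$ contains an allocation, run a block of index $K$ on the first one.
\end{enumerate}
The test returns $H$ and, if there is one, the first allocation in $H$.

Epoch $j$ starts with a graph $G_j$ and a bracket $[\tau_j,\tau_j+w_j]$ intended to contain $\rho^*$. Initially $G_0$ is complete and $\tau_0=0$. The parameters are
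\[
w_j=(3/4)^j,\qquad \eps_j=w_j/4,\qquad \delta_j=(\eps_*/w_j)^2.
\]
The epochs are $j=0,\dots,J-1$, where $J$ is the least nonnegative integer with $w_J\le2\eps_*$. In particular, $\delta_j<1/4$ in every epoch.

The exploration phase of epoch $j$ runs $\Test(G_j,\tau_j-\eps_j,\eps_j,\delta_j)$. The graph it returns is $G_{j+1}$.

\subsection{Matching phase and exploitation}

The agents store an allocation $\sigma$, initially the identity. The matching phase of epoch $j$ tests the midpoint of the bracket by running $\Test(G_j,\tau_j+2\eps_j,\eps_j,\delta_j)$. If an allocation is returned, it replaces $\sigma$ and we set $\tau_{j+1}=\tau_j+\eps_j$. Otherwise $\tau_{j+1}=\tau_j$. The graph returned by this test is discarded.

After the last epoch the agents play $\sigma$. The whole procedure is cut off at time $T$.

\subsection{Implementing the matching phase for short horizons}\label{sec:short}

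For short horizons we cannot afford to announce $N^2$ edges. We use the protocol of~\cite{blikstad} instead, in the following form. Its proof is recalled in Appendix~\ref{app}.

\begin{lemma}[Distributed feasibility test]\label{lem:feasible}
Suppose that each agent knows its own edges in a graph. In $O(N\log^2N)$ slots the agents can agree on an allocation in this graph or learn that none exists.
\end{lemma}

For $T<N^3$, the agents play each cyclic shift for $s=\lceil\lambda(N)/\eps_*^2\rceil$ slots and clip their empirical means to $[0,1]$. They then perform $\lceil\log_2(1/\eps_*)\rceil$ bisection steps on $[0,1]$. Each step applies Lemma~\ref{lem:feasible} to the edges whose estimate is at least the midpoint. They exploit the last allocation found, or the identity if none was found.

\section{Regret analysis}

\begin{theorem}[Minimax and gap-dependent regret bounds]\label{thm:main}
Let $N\ge2$ and $T\ge N\log^3N$. On every normalized instance, the algorithm of Section~\ref{sec:alg} satisfies both
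\begin{equation}\label{eq:minimax}
\Reg(T)\le C\,\Phi(T)
\end{equation}
and
\begin{equation}\label{eq:gap}
\Reg(T)\le C\left[\frac{N^2}{\Delta}\log\Bigl(2+\frac{T\Delta^2}{N^2}\Bigr)+N^2\log N\log T+N^3\right].
\end{equation}
The term $N^3$ can be omitted when $T\ge N^4$.
\end{theorem}

We analyze every epoch as if it were completed. This can only increase the regret.

\subsection{Exploration errors}

Consider one test and condition on everything that precedes it. We may regard the samples of each edge as an independent i.i.d.\ sequence that is drawn in advance and revealed one term at a time. Let $\widehat R_e(t)$ be the mean of the first $t$ terms. For $x>0$ and either sign,
\begin{equation}\label{eq:maximal}
\Prob\bigl(\exists t\ge t_0:\ \pm(\widehat R_e(t)-R_e)\ge x\bigr)\le\exp(-t_0x^2/2).
\end{equation}
This is the maximal inequality for the nonnegative supermartingale $\exp(\pm xt(\widehat R_e(t)-R_e)-tx^2/2)$. The block lengths satisfy
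\begin{equation}\label{eq:block}
\exp(-s(k)\eps^2/2)\le\Bigl(\frac{\delta}{2k}\Bigr)^2,
\qquad s(k)\le C\eps^{-2}\lambda(k)\log(1/\delta).
\end{equation}

\begin{lemma}[Retention of a good allocation]\label{lem:retain}
Fix an allocation $\pi\subseteq G$ with $\rho(\pi)\ge\theta+\eps$. With probability at least $1-\delta$, the returned graph contains $\pi$.
\end{lemma}

\begin{proof}
Give the edges of $\pi$ the labels $N,N-1,\dots,1$ in the order in which they first enter a block, breaking ties by rank. Each label is assigned at the start of the block, before any sample of that edge is revealed.

Suppose label $i$ is assigned while $\pi\subseteq H$. Then $\pi$ has at least $i$ unmarked edges. If the block belongs to the cover, its index is at least $i$ by the greedy rule. If it belongs to the sweep, then $i<K$ because the cover has ended. It cannot belong to the search, since by then all edges of $H$ are marked. In every case the edge has at least $s(i)$ samples at its first comparison.

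By~\eqref{eq:maximal} and~\eqref{eq:block}, the probability that label $i$ is assigned while $\pi\subseteq H$ and that its edge later fails a comparison is at most $(\delta/2i)^2$. These probabilities sum to less than $\delta$.

If $K=1$ and $\pi\subseteq H$ at the end of the cover, all edges of $\pi$ are marked, so deleting unmarked edges does not affect $\pi$. Hence the first deletion from $\pi$, if there is one, is among the events just counted.
\end{proof}

The test may keep many poor edges. We control them through the quantity
\[
W(G,a)=\sum_{e\in G}(a-R_e)_+^6 .
\]

\begin{lemma}[Surviving poor edges]\label{lem:poor}
The returned graph satisfies $\E W(H,\theta-\eps)\le\eps^6N^2/K$. Moreover, put $\xi=(\theta-\eps-\rho(\hat\pi))_+$ if the test returns an allocation $\hat\pi$, and $\xi=0$ otherwise. Then
\[
\Prob(\xi>0)\le\delta,\qquad \E\xi\le\delta\eps,\qquad \E\xi^3\le\delta\eps^3 .
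\]
\end{lemma}

\begin{proof}
Let $d_e=(\theta-R_e)/\eps$, and call $e$ \emph{poor} if $d_e\ge1$. Put $p=(\delta/2K)^2\le1/64$. Since $\log(1/p)\ge3$, we have $d^6p^{d^2}\le p$ for all $d\ge1$.

Consider the full run, in which $q$ is replaced by $Q-1$. It is independent of $q$, and the actual run is a prefix of it. Let $Z_e$ count the blocks of the full run that contain $e$ and after which $e\in H$. Every block has length at least $s(K)$. Thus $Z_e\ge i$ implies $\widehat R_e(t)\ge\theta$ for some $t\ge i\,s(K)$. For a poor edge, \eqref{eq:maximal} gives
\begin{equation}\label{eq:Z}
\Prob(Z_e\ge i)\le p^{id_e^2},\qquad \E Z_e\le2p^{d_e^2}.
\end{equation}
Every edge of the returned graph is marked and so has $Z_e\ge1$. Therefore
\[
\E W(H,\theta-\eps)\le\eps^6\sum_{e\text{ poor}}d_e^6p^{d_e^2}\le\eps^6N^2p\le\eps^6N^2/K .
\]

For $0\le i<Q$, let $\pi_i$ be the first allocation in $H$ after $i$ iterations of the search, if one exists. Then $\hat\pi=\pi_q$. An edge that lies in $r\ge1$ of the $\pi_i$ has survived a block before the search and at least $r-1$ search blocks. Hence $r\le Z_e$, and so $\Prob(e\in\hat\pi)\le\E Z_e/Q$.

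Each of $\mathbf 1\{\xi>0\}$, $\xi/\eps$ and $(\xi/\eps)^3$ is at most the sum of $d_e^3$ over the poor edges of $\hat\pi$. By~\eqref{eq:Z}, this sum has expectation at most $2pN^2/Q\le2pK\le\delta$.
\end{proof}

\begin{lemma}[Cost of one test]\label{lem:cost}
For every $a\le\theta-\eps$,
\[
\E\sum_t\bigl[\eps^3+(a-\rho_t)_+^3\bigr]
\le C\eps\log(1/\delta)\left[\frac{N^2\lambda(K)^2}{K}+\frac{W(G,a)}{\eps^6}\right],
\]
where $t$ ranges over the playing slots of the cover and search blocks.
\end{lemma}

\begin{proof}
Consider a block of index $k$ on $\pi$, and let $x=(a-\rho(\pi))_+/\eps$. By~\eqref{eq:block}, its contribution is at most $C\eps\log(1/\delta)$ times
\[
\lambda(k)(1+x^3)\le2\lambda(k)^2+x^6 .
\]

A cover block of index $k$ marks $k$ new edges, and $(Q-1)K\le N^2$. So the indices of all cover and search blocks sum to at most $2N^2$. Every index is at least $K$. The inequalities $\lambda(k)\le\lambda(K)\lambda(k/K)$ and $\lambda(y)^2\le2y$ for $y\ge1$ give $\lambda(k)^2\le2k\lambda(K)^2/K$. Hence the terms $\lambda(k)^2$ sum to at most $4N^2\lambda(K)^2/K$.

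Cover and search blocks use only edges of the current graph $H\subseteq G$, so an edge $e$ occurs in at most $1+Z_e$ of them. The terms $x^6$ therefore sum to at most
\[
\eps^{-6}\sum_{e\in G}(1+Z_e)(a-R_e)_+^6 .
\]
Only poor edges contribute to this sum, and they have $\E Z_e\le1$ by~\eqref{eq:Z}.
\end{proof}

\subsection{Probability of matching error}

Fix an optimal allocation $\pi^*$. For $0\le j\le J$, call state $j$ \emph{sound} if
\[
\pi^*\subseteq G_j\qquad\text{and}\qquad\tau_j\le\rho^*\le\tau_j+w_j .
\]
State $0$ is sound. Let $F$ be the largest $j\le J$ such that states $0,\dots,j$ are all sound.

\begin{lemma}[Validity of the bracket]\label{lem:sound}
For $j<J$ we have $\Prob(F=j)\le3\delta_j$. For all $j\le J$ we have $\rho^*-\tau_j\le w_{\min\{j,F\}}$.
\end{lemma}

\begin{proof}
Suppose state $j$ is sound. Since $w_{j+1}=3\eps_j$, state $j+1$ is sound unless one of the following occurs:
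\begin{itemize}
\item the exploration phase deletes an edge of $\pi^*$;
\item $\rho^*>\tau_j+3\eps_j$ and the matching phase returns no allocation;
\item $\rho^*<\tau_j+\eps_j$ and the matching phase returns an allocation.
\end{itemize}
Each has conditional probability at most $\delta_j$, the first two by Lemma~\ref{lem:retain} and the third by Lemma~\ref{lem:poor}. The second claim holds because state $\min\{j,F\}$ is sound and $\tau_j$ is nondecreasing.
\end{proof}

\subsection{Regret computation}

We first prove~\eqref{eq:minimax}. If $\eps_*\ge1/2$, then $\Reg(T)\le T\le2\Phi(T)$. We therefore assume $\eps_*<1/2$, so that
\begin{equation}\label{eq:balance}
T\eps_*^3=N\lambda(N^4/T)\quad\text{if }T\le N^4,
\qquad T\eps_*^2=N^2\quad\text{if }T\ge N^4 .
\end{equation}
We begin with the case $T\ge N^3$. Write $\ell_j=\log(1/\delta_j)=2\log(w_j/\eps_*)$. The ratios $w_j/\eps_*$ for $j<J$ form a geometric sequence and all exceed $2$. Hence
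\begin{equation}\label{eq:sums}
\sum_{j<J}\delta_jw_j\le2\eps_*,\qquad
\sum_{j<J}\frac{\ell_j}{\eps_j}\le\frac C{\eps_*},\qquad
\sum_{j<J}\frac{\ell_j}{\eps_j^2}\le\frac C{\eps_*^2}.
\end{equation}
Let $U=w_F\mathbf 1\{F<J\}$. Lemma~\ref{lem:sound} gives $\E U\le6\eps_*$ and $\rho^*-\tau_j\le U+w_j$. We charge $U$ to each of the first $T$ slots, at a total expected cost of at most $6\Phi(T)$.

\paragraph{Exploration and matching regret.}
Put $a_j=\tau_j-w_j$. For $j\ge1$ we have $\tau_j\le\tau_{j-1}+\eps_{j-1}$ and $w_j=3\eps_{j-1}$, so $a_j\le\tau_{j-1}-2\eps_{j-1}$. Lemma~\ref{lem:poor}, applied to the exploration phase of epoch $j-1$, then gives
\[
\E W(G_j,a_j)\le C\eps_j^6N^2/K .
\]
This also holds for $j=0$, since $W(G_0,-1)=0$.

Let $S_j$ be the sum of $\eps_j^3+(a_j-\rho_t)_+^3$ over the playing slots of the cover and search blocks of epoch $j$. Both tests in this epoch have $a_j\le\theta-\eps_j$. By Lemma~\ref{lem:cost},
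\begin{equation}\label{eq:S}
\E S_j\le C\eps_j\ell_jN^2\lambda(K)^2/K .
\end{equation}
In each of these slots,
\begin{equation}\label{eq:slot}
\rho^*-\rho_t\le U+2w_j+(a_j-\rho_t)_+
\le U+9\eps_j^{-2}\bigl[\eps_j^3+(a_j-\rho_t)_+^3\bigr].
\end{equation}
By~\eqref{eq:sums}, their total regret apart from $U$ is at most $CN^2\lambda(K)^2/(K\eps_*)$. If $T\ge N^4$, then $K=1$, this quantity equals $C\Phi(T)$, and there are no sweep blocks.

If $T<N^4$, the sweep blocks occupy at most $CN\lambda(K)/\eps_*^2$ slots, by~\eqref{eq:block} and~\eqref{eq:sums}. Since $N^4/T\le K\le2N^4/T$, equation~\eqref{eq:balance} gives
\[
N\lambda(K)/\eps_*^2\le2\Phi(T),\qquad (N\eps_*)^3\le K\lambda(K).
\]
The first inequality bounds the cost of the sweeps. Together they also give
\[
\frac{N^2\lambda(K)^2}{K\eps_*}
=\frac{N\lambda(K)}{\eps_*^2}\cdot\frac{N\eps_*\lambda(K)}{K}
\le2\Phi(T)\Bigl(\frac{\lambda(K)^2}{K}\Bigr)^{2/3}\le4\Phi(T).
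\]

\paragraph{Ordering and announcement regret.}
A test has $O(N^2)$ blocks and deletes each edge at most once, so it makes $O(N^2)$ announcements. There are $2J=O(\log T)$ tests. By Lemma~\ref{lem:coord}, all coordination takes $O(N^2\log N\log T)$ slots in expectation. This is $O(\Phi(T))$. Indeed, $\Phi(T)\ge N^{7/3}$ when $N^3\le T\le N^4$, and $N\le T^{1/4}$ when $T\ge N^4$.

\paragraph{Exploitation regret.}
Let $\xi_j$ be the variable of Lemma~\ref{lem:poor} for the matching phase of epoch $j$. If $\sigma$ was last replaced in epoch $j$, then $\tau_J=\tau_j+\eps_j$ and $\rho(\sigma)\ge\tau_J-\xi_j$. If it was never replaced, then $\rho(\sigma)\ge0=\tau_J$. Thus
\begin{equation}\label{eq:exploit}
\rho^*-\rho(\sigma)\le w_F+\max_j\xi_j\le U+w_J+\sum_j\xi_j .
\end{equation}
By Lemma~\ref{lem:poor} and~\eqref{eq:sums}, the right side has expectation $O(\eps_*)$. This proves~\eqref{eq:minimax} for $T\ge N^3$.

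\paragraph{Short horizons.}
For $T<N^3$ we have $\lambda(N)\le\lambda(N^4/T)\le4\lambda(N)$. By~\eqref{eq:balance}, $N\lambda(N)/\eps_*^2\le\Phi(T)$, so ordering and exploration cost $O(\Phi(T))$. The standard bound on a maximum of sub-Gaussian variables gives
\[
\E\max_e|\widehat R_e-R_e|\le\sqrt{2\log(2N^2)/s}\le2\eps_* .
\]
Bisection finds an allocation within $\eps_*$ of the empirical optimum. Exploitation therefore costs at most $5T\eps_*$.

Finally, $T\ge N\log^3N$ and~\eqref{eq:balance} imply $\log N\le C\eps_*^{-3/2}$. There are at most $C\eps_*^{-1/2}$ bisection steps. By Lemma~\ref{lem:feasible}, they take at most
\[
CN(\log N)^2\eps_*^{-1/2}\le CN(\log N)\eps_*^{-2}\le C\Phi(T)
\]
slots. This completes the proof of~\eqref{eq:minimax}.

\paragraph{Dependence on the gap.}
If $T<N^4$, then $\Phi(T)\le N^3$. If $T\ge N^4$ and $\Delta<8\eps_*$, then $\Phi(T)=N^2/\eps_*\le8N^2/\Delta$. In both cases~\eqref{eq:gap} follows from~\eqref{eq:minimax}. So assume $T\ge N^4$ and $\Delta\ge8\eps_*$. Then $K=1$ and $T\delta_j=N^2/w_j^2$.

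Call an index $j$ \emph{coarse} if $w_j>\Delta/4$, and \emph{fine} otherwise. The index $J$ is fine. Put $U'=w_F\mathbf 1\{F\text{ is coarse}\}$. In a coarse epoch, \eqref{eq:slot} holds with $U'$ in place of $U$.

The regret $r$ of an allocation is either zero or at least $\Delta$. Hence, for $u,x\ge0$,
\begin{equation}\label{eq:clip}
r\le\Delta/2+u+x\quad\Longrightarrow\quad r\le4u+64x^3/\Delta^2 .
\end{equation}
To see this, suppose $r\ge\Delta$. Then $r\le4\max\{u,x\}$, and if the maximum is $x$, then $x\ge\Delta/4$.

In a fine epoch, Lemma~\ref{lem:sound} shows that~\eqref{eq:clip} applies with $u=U'$ and $x=(a_j-\rho_t)_+$. During exploitation, \eqref{eq:exploit} shows that it applies with $u=U'+\sum_{j\text{ coarse}}\xi_j$ and $x=\max_{j\text{ fine}}\xi_j$, where an empty maximum is zero. Using~\eqref{eq:S} and Lemmas~\ref{lem:poor} and~\ref{lem:sound}, the regret outside coordination is at most
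\[
C\sum_{j\text{ coarse}}\Bigl(T\delta_jw_j+\frac{N^2\ell_j}{w_j}\Bigr)
+\frac C{\Delta^2}\sum_{j<J\text{ fine}}\bigl(T\delta_jw_j^3+N^2\ell_jw_j\bigr).
\]
Since $\ell_j\le2\log(\Delta/\eps_*)+2(\log(w_j/\Delta))_+$, summing the geometric series bounds this by $C(N^2/\Delta)\log(\Delta/\eps_*)$. Now $(\Delta/\eps_*)^2=T\Delta^2/N^2$. Adding the coordination cost proves~\eqref{eq:gap}, and with it Theorem~\ref{thm:main}. \qed

\subsection{Unknown horizon and unknown support}

\begin{theorem}[Regret without prior knowledge]\label{thm:unknown}
There is a collision-only algorithm, given only $N$, such that for all $T\ge1$, all $B\ge1$, and all instances with rewards in $[0,B]$,
\[
\Reg(T)\le CB\bigl(\Phi(T)+N\log^3N+\log N\log B\bigr).
\]
\end{theorem}

\begin{proof}
Order the agents once. Then run stages with parameters $T_i=2^i\lceil N\lambda(N)^3\rceil$ for $i\ge0$. Stage $i$ begins with a pilot, which plays each cyclic shift for $s_i=\lceil\sqrt{T_i\lambda(N)/N}\rceil$ slots. A public number $\widehat B$, equal to $1$ before the first stage, is then doubled until no agent announces that it has a pilot reward above $\widehat B$. Thus $\widehat B\le2B$. The agents next run the algorithm of Section~\ref{sec:alg} for $T_i$ slots on the rewards $\min\{r,\widehat B\}/\widehat B$. Given $\widehat B$, these form a normalized instance.

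Let $F_e$ be the distribution function of $r_e$, and let $y=\max_e(1-F_e(\widehat B))$. If $1-F_e(\widehat B)>u$, then all $s_i$ pilot samples $r$ of $e$ satisfy $F_e(r)<1-u$. This has probability at most $(1-u)^{s_i}$. Consequently
\[
\E y\le\int_0^\infty\min\{1,N^2\exp(-s_iu)\}\,du\le2\lambda(N)/s_i .
\]
Clipping lowers each mean by an amount in $[0,By]$. Apart from the announcements about $\widehat B$, the regret of the stage is therefore at most
\[
B\bigl(Ns_i+T_i\,\E y+C\Phi(T_i)\bigr)
\le CB\bigl(\sqrt{NT_i\lambda(N)}+\Phi(T_i)\bigr)\le CB\,\Phi(T_i).
\]
For $T_i\le N^3$, the last inequality uses $T_i\ge N\lambda(N)$ and $\lambda(N^4/T_i)\ge\lambda(N)$. For $T_i\ge N^3$, it uses $\Phi(T_i)\ge N^{1/3}\sqrt{NT_i}$.

There is one announcement about $\widehat B$ per stage, whose cost is absorbed in this bound. There are at most $\log_2(2B)$ further ones in total. Every stage after the first that starts by time $T$ has $T_i\le2T$. By the monotonicity properties of $\Phi$, the values $\Phi(T_i)$ for these stages sum to $O(\Phi(T))$. For the first stage, $\Phi(T_0)\le T_0=O(N\log^3N)$.
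\end{proof}

For normalized instances one may instead restart with the horizons $N^4,N^8,N^{16},\dots$. Summing~\eqref{eq:gap} then gives regret $O(N^2(\Delta^{-1}+\log N)\log(NT))$ without knowledge of $T$.

\subsection{Hiding the comparisons}

Consider a \emph{mediated execution} of the algorithm of Section~\ref{sec:alg}. A trusted party stores the graphs, the marks and $\sigma$, and it receives the comparisons privately. It tells each agent only that agent's next arm and the public schedule. The schedule consists of the thresholds, the bisection verdicts, the block indices and the numbers $q$. Collisions suffice to replace this party. The underlying fact, that a two-party OR is complete for secure computation, is due to Kilian, Kushilevitz, Micali and Ostrovsky~\cite{kkmo}.

\begin{proposition}[Perfect privacy]\label{prop:private}
There is a collision-only implementation that satisfies~\eqref{eq:minimax} and~\eqref{eq:gap} with an additional term $N^{O(1)}\log T$ and has the following property. If all agents follow the protocol, the joint view of any coalition, excluding its own discarded rewards, can be sampled exactly from its view in the mediated execution.
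\end{proposition}

\begin{proof}
We use the following standard result~\cite{gmw,beaver}, \cite[Chapter~7]{goldreich}. A \emph{random oblivious transfer} gives one party uniform bits $(z_0,z_1)$ and gives another party $(i,z_i)$, where $i$ is an independent uniform bit. With private channels and such transfers, $N$ parties can evaluate a Boolean circuit of size $g$ on XOR-shared inputs using $O(N^2g)$ transfers and bits. The evaluation is perfectly private against every coalition that follows the protocol. Each output may remain shared or be opened to chosen parties.

To send a private bit, the receiver accesses arm $1$, the sender accesses it exactly when the bit is $1$, and all other agents stay silent.

To produce a transfer, one agent draws uniform bits $(z_0,z_1)$ and the other draws uniform bits $(i,z)$. They use four slots, indexed by pairs $(y_0,y_1)$, while all other agents stay silent. The first agent accesses arm $1$ only in slot $(z_0,z_1)$. The second accesses it in the slots with $y_i\ne z$. They collide exactly when $z\ne z_i$, which has probability $1/2$. They announce whether this happened and, if it did, repeat with fresh bits. On success their bits are uniform subject to $z=z_i$, and neither has observed anything except the absence of a collision. Failed attempts are independent of all other data.

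The agents keep the mediator's state in shared form. Each update consists of matching computations and bookkeeping on $O(N^2)$ bits, so it has a circuit of size $N^{O(1)}$. There are $O(N^2\log T)$ updates. The playing slots have the same distribution as before, and each additional slot costs at most one.
\end{proof}

\section{Lower bounds}

The results of this section hold even for a planner that controls all agents and sees all their observations.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For all $N\ge2$ and $T\ge1$, every algorithm has $\Reg(T)\ge c\,\Phi(T)$ on some instance with Bernoulli rewards.
\end{theorem}

\subsection{The instances}

The bound of~\cite{wzl} shows that order $N^2$ edges can each contribute separately to the regret. Here we must also account for slots that are given up in order to sample in parallel. To obtain the logarithm in~\eqref{eq:phi}, we hide several edges, all of which must be found.

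Fix an integer $1\le k\le N/2$ and a number $0<\eps\le1/4$. Let $h=\lfloor N/(2k)\rfloor\ge N/(4k)$. There are $k$ groups of $h$ agents, called \emph{searchers}. The other $N-hk$ agents are \emph{fillers}. There are $hk-k$ \emph{reserved} arms and $D=N-hk+k\ge N/2+1$ \emph{open} arms. The Bernoulli means are
\[
\begin{array}{c|cc}
&\text{reserved}&\text{open}\\\hline
\text{searcher}&1&1/2\\
\text{filler}&0&1
\end{array}
\]
An edge between a searcher and an open arm is a \emph{cell}. Each group has $L=hD\ge2$ cells. In group $i$, the mean of one cell $x_i$ is raised to $1/2+\eps$.

Call a slot \emph{safe} if its actions form an allocation with no filler on a reserved arm. A safe slot samples exactly $k$ cells. An unsafe slot has $\rho_t=0$ and samples at most $h$ cells in each group.

Suppose $x_1,\dots,x_k$ use distinct arms. They extend to an allocation by placing the other searchers on the reserved arms and the fillers on the remaining open arms. Every allocation contains a cell, so $\rho^*=1/2+\eps$. An unsafe slot then costs at least $1/2$. A safe slot costs $\eps$ unless its cells are exactly $x_1,\dots,x_k$.

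\subsection{Probability of finding the hidden cells}

The second part of the next proof is a direct product argument of the kind used for decision trees~\cite{shaltiel,drucker}.

\begin{lemma}[Search with a budget for each group]\label{lem:search}
Let the $x_i$ be independent and uniform in their groups. An adaptive procedure that takes at most $b$ samples from each group identifies all of them with probability at most
\[
\Bigl(1-\tfrac14\exp(-8b\eps^2/L)\Bigr)^k .
\]
\end{lemma}

\begin{proof}
First consider one group, and let $\beta$ be the probability of error. Compare the true experiment with a null experiment in which $x_1$ is uniform but no mean is raised. In the null experiment, the error probability is $1-1/L\ge1/2$ and the expected number of samples of $x_1$ is at most $b/L$. The Bernoulli divergence satisfies $\mathrm{kl}(1/2,1/2+\eps)\le4\eps^2$. By the chain rule and data processing,
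\[
4\eps^2b/L\ge\mathrm{kl}(1-1/L,\beta)\ge\tfrac12\log(1/\beta)-\log2 .
\]
This proves the claim for $k=1$.

For general $k$, condition on the randomness of the procedure and reveal its samples one at a time. Let $V_i$ be the largest conditional probability of identifying $x_i$ that can be achieved from the samples seen so far in group $i$ and the remaining budget of that group. The posterior of $(x_1,\dots,x_k)$ is always a product measure. A sample from group $i$ leaves the other $V_{i'}$ unchanged and, by the optimality defining $V_i$, does not increase $V_i$ in conditional expectation. So $\prod_iV_i$ is a supermartingale. Its final value bounds the conditional probability that all guesses are correct, and its initial value is bounded by the case $k=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let
\[
v=\max\{1,N^4/T\},\qquad k=\max\{1,\lfloor v^{1/8}/5\rfloor\},\qquad \eps=c_1\eps_*,
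\]
where $c_1\le1/4$ is a constant chosen below. Since $v\le N^4$, either $k=1$ or $k\le\sqrt N/5$. Draw the $x_i$ independently and uniformly. Two of them share an arm with probability at most $\binom k2/D\le1/25$.

Suppose an algorithm has regret at most $T\eps/50$ on every Bernoulli instance. We turn it into a search procedure. Simulate it for $T$ slots, but stop before the number of unsafe slots would exceed $T\eps$. In each group, guess the cell that was sampled most often. Rewards outside the cells are deterministic, so the simulation needs at most $b=kT+hT\eps$ samples from each group.

If the $x_i$ use distinct arms, Markov's inequality gives $\sum_t(\rho^*-\rho_t)<T\eps/2$ with probability at least $24/25$. On this event there are fewer than $T\eps$ unsafe slots, and more than $T/2$ slots sample exactly the cells $x_1,\dots,x_k$. All guesses are then correct. The procedure thus succeeds with probability at least $(24/25)^2>0.92$.

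On the other hand, in both cases of~\eqref{eq:phi},
\[
\frac{T\eps_*^3}{N}\le\lambda(v),\qquad \frac{T\eps_*^2}{N^2}\le v^{-1/3}\lambda(v)^{2/3}.
\]
Using $h\ge N/(4k)$, $D\ge N/2$ and $k^2\le v^{1/3}$, we obtain
\[
\frac{8b\eps^2}{L}\le\frac{64k^2T\eps^2}{N^2}+\frac{16T\eps^3}{N}\le80c_1^2\lambda(v).
\]
Since $v\le(10k)^8$, a sufficiently small universal $c_1$ makes the right side at most $\log(2k)$. Lemma~\ref{lem:search} then bounds the success probability by
\[
\bigl(1-1/(8k)\bigr)^k\le\exp(-1/8)<0.89,
\]
a contradiction. Hence some instance has regret greater than $T\eps/50=c_1\Phi(T)/50$. \qed

\subsection{Gap-dependent versus minimax guarantees}

For $N\ge4$, let $\nu_0$ be the instance above with $k=1$ and no raised cell. It has $\rho^*=\Delta=1/2$, and every mean below $\rho^*$ is zero.

\begin{proposition}[A tradeoff]\label{prop:tradeoff}
Let $\Gamma>0$. If an algorithm has $\Reg(T)\le\Gamma$ on $\nu_0$, then on some Bernoulli instance it has
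\[
\Reg(T)\ge\tfrac1{40}\min\bigl\{T,\ N\sqrt T,\ T\sqrt{N/\Gamma}\bigr\}.
\]
\end{proposition}

\begin{proof}
Take $\eps=\frac1{10}\min\{1,N/\sqrt T,\sqrt{N/\Gamma}\}$, and let $\nu_x$ be the instance in which cell $x$ is raised. Under $\nu_0$ the expected number of unsafe slots is at most $2\Gamma$. The expected number of cell samples is therefore at most $T+2h\Gamma$. Averaged over $x$, the divergence $\mathrm{KL}(\Prob_{\nu_0}\|\Prob_{\nu_x})$ between the laws of the history is at most
\[
\frac{4\eps^2(T+2h\Gamma)}{L}\le4\eps^2\Bigl(\frac{8T}{N^2}+\frac{4\Gamma}{N}\Bigr)\le\frac12 .
\]
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Let $Y_x$ count the safe slots that use $x$. Then $\sum_xY_x\le T$, so the average of $\E_{\nu_x}Y_x$ is at most $T/L+T/2\le3T/4$. For some $x$, the regret on $\nu_x$ is thus at least $T\eps/4$.
\end{proof}

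An algorithm with the uniform guarantee $O(N^2\log T/\Delta)$ has $\Gamma=O(N^2\log T)$. At $T=N^3$ its worst-case regret is therefore $\Omega(N^{5/2}/\sqrt{\log N})$, whereas $\Phi(N^3)=\Theta(N^{7/3}\log^{1/3}N)$.

Conversely, suppose an algorithm has worst-case regret at most $C\Phi(T)$. Take $T=\lceil\gamma N^4\rceil$, where $\gamma>0$ is small in terms of $C$ and $N$ is large. Then $\min\{T,N\sqrt T\}>40C\Phi(T)$, so Proposition~\ref{prop:tradeoff} forces $\Gamma=\Omega(N^3)$. On $\nu_0$ the first two terms of~\eqref{eq:gap} are only $O(N^2\log^2N)$ at this horizon. The order of the term $N^3$ therefore cannot be reduced while~\eqref{eq:minimax} holds.

\section{Conclusion}

For $T\ge N\log^3N$, the minimax regret of max--min fair allocation is $\Theta(\Phi(T))$, and agents that interact only through collisions come within a constant factor of a central planner. Below the horizon $N^4$, optimal learning gives up some slots to explore in parallel. Above it, exploring within nearly optimal allocations is enough, and no logarithmic factor is lost.

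Three questions remain. The first is the exact rate with more arms than agents. The second is whether coordination has a price for $N\log N<T<N\log^3N$. The third is whether the privacy guarantee of Proposition~\ref{prop:private} is compatible with the minimax rate at all horizons.

\appendix
\section{Coordination through collisions}\label{app}

\subsection{Agent ordering and announcements}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
We combine musical chairs~\cite{chairs} with the termination scan of~\cite{leshem}. A ranked agent always accesses the arm equal to its rank. For $\lceil3N\log(2N)\rceil$ slots, each unranked agent accesses a uniformly random arm and takes it as its rank if there is no collision. Some arm is free, so each attempt succeeds with probability at least $N^{-1}(1-1/N)^{N-1}\ge1/(3N)$. All agents are therefore ranked at the end with probability at least $1/2$.

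In the next $N$ slots, each unranked agent visits every arm. A ranked agent observes a collision exactly when some agent is unranked, so all agents know whether to repeat the procedure. The expected number of rounds is at most two.

For announcements, place the ranks on a balanced binary tree. To pass a bit along a tree edge, the receiver accesses the arm equal to its rank, and the sender accesses that arm exactly when the bit is $1$. Agents that are not involved stay silent. The tree edges split into three matchings, so six slots carry one bit in each direction over every edge.

First, each node tells its parent whether its subtree holds a message. If there is a message, the root then passes a token down to one holder. That holder's message is pipelined up to the root. Finally, the root pipelines to all nodes a flag saying whether a message exists, followed by the message. Each of these steps is padded to a fixed length of $O(\log N)$ slots.
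\end{proof}

\subsection{Matching}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}, following~\cite{blikstad}]
The agents maintain the set $A$ of edges announced so far, which is initially empty. They stop as soon as $A$ contains an allocation. With one coordinate for each agent and each arm, define
\[
P_A=\Bigl\{y\in[0,2]^{2N}:\ \sum_uy_u\le N-\tfrac12,\quad y_u+y_{u'}\ge1\text{ for all }(u,u')\in A\Bigr\}.
\]
If $A$ contains no allocation, K\H{o}nig's theorem gives a vertex cover of $A$ with at most $N-1$ vertices. The cube $[0,1/(4N)]^{2N}$, translated by the indicator of this cover, lies in $P_A$. So $P_A$ has volume at least $(4N)^{-2N}$.

All agents compute the centroid of $P_A$. They use one announcement to find an edge of the graph whose constraint the centroid violates. If there is none, the centroid is a fractional vertex cover of weight less than $N$, and the graph contains no allocation.

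Otherwise they add the edge to $A$. By Gr\"unbaum's theorem~\cite{grunbaum}, a halfspace that omits the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume. The initial volume is at most $2^{2N}$, so the process ends after $O(N\log N)$ announcements. These take $O(N\log^2N)$ slots.
\end{proof}

\end{document}
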